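# Smoothed growth factors of simple butterfly matrices: avoiding pivoting with $N-1$ random angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peca-Medlin and Trogdon tested four ensembles of random butterfly matrices as substitutes for pivoting in Gaussian elimination, using two model problems. We study these ensembles on an arbitrary nonsingular real matrix $A$ of order $N=2^n$, in exact arithmetic. Haar-butterfly matrices, which have $n$ angles, fail on a permutation matrix for every choice of angles when $N\ge4$. The other three ensembles, applied independently on both sides, almost surely remove all zero pivots. Our main result is a growth bound for simple diagonal butterfly matrices, which have only $N-1$ angles. If the angles are independent and uniform on arbitrary arcs of length $2\pi\varepsilon$, then with probability at least $1-\delta$ two-sided preconditioning gives a growth factor of at most $(N/\varepsilon\delta)^{O(n^2)}\kappa_2(A)^{O(n)}$ without pivoting. For polynomially conditioned systems, inverse polynomial noise in these angles therefore turns any simple butterfly matrix into a preconditioner with quasi-polynomial growth. At that noise level no polynomial bound is possible.

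## 1. Introduction and background

Parker [8] proposed solving $A\mathbf x=\mathbf b$ by drawing two independent random butterfly matrices $U,V$ and applying Gaussian elimination with no pivoting (GENP) to

$$UAV^T\mathbf y=U\mathbf b,\qquad \mathbf x=V^T\mathbf y. \tag{1.1}$$

Forming $UAV^T$ takes $O(N^2\log N)$ operations, and the elimination then needs no pivot searches or row interchanges. Parker showed that the transformed matrix is almost surely (a.s.) *block nondegenerate*, meaning that all its leading principal minors are nonzero.

Peca-Medlin and Trogdon [9] asked whether this procedure is stable. They considered four orthogonal ensembles, with $n$, $N-1$, $N-1$ and $Nn/2$ independent angles. For the smallest ensemble and $A=I$ they found the exact law of the growth factor. They treated the other ensembles, and Wilkinson's worst-case matrix, by experiment. On Wilkinson's matrix, the two ensembles with $N-1$ angles had the smallest mean GENP growth of the four.

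Two questions arise. The three smaller ensembles reuse each angle in many places, so do they remove zero pivots from *every* nonsingular matrix? And can an ensemble with so few angles control the growth factor for every matrix?

### 1.1. Overview of results

Section 2.1 answers the first question for all four ensembles. Haar-butterfly matrices fail (Proposition 2.1), and the other three succeed (Theorem 2.2).

Section 2.2 contains the main result, Theorem 2.3. It bounds the GENP growth factor of $UAV^T$ in terms of $N$ and the condition number of $A$ when $U,V$ are simple diagonal butterfly matrices. For polynomially conditioned $A$ the bound is $\exp(O(\log^3N))$. It remains of this form when each angle is confined to an arbitrary arc of inverse polynomial length. In that regime Proposition 2.5 gives a lower bound of $\exp(\Omega(\log^2N))$.

The longer proofs are deferred to Appendices B and C.

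### 1.2. Notation and preliminaries

Throughout, $N=2^n$. Indices start at $0$, and $[k]=\{0,\dots,k-1\}$. For a matrix $X$, we write $X_S$ for the submatrix with rows in $S$, and $X_{S,T}$ for the submatrix with rows in $S$ and columns in $T$. The spectral norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\max}$, and $\kappa_2(A)=\|A\|\|A^{-1}\|$. We put

$$B(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},$$

and call its rows $e_0(\theta)$ and $e_1(\theta)=e_0(\theta+\pi/2)$. We often use the fact that a nonzero trigonometric polynomial vanishes only on a null set.

### 1.3. Growth factors

Let $X=LR$ be the GENP factorization of $X$, with intermediate matrices $X^{(k)}$. The growth factors used in [9] are

$$\rho(X)=\frac{\|L\|_{\max}\max_k\|X^{(k)}\|_{\max}}{\|X\|_{\max}},\qquad \rho_o(X)=\frac{\||L||R|\|_\infty}{\|X\|_\infty},\qquad \rho_\infty(X)=\frac{\|L\|_\infty\|R\|_\infty}{\|X\|_\infty}.$$

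They satisfy $\rho_o\le\rho_\infty\le N^2\rho$. All growth factors below refer to GENP in exact arithmetic.

#### 1.3.1. Previous results on avoiding pivoting

For butterfly networks with independent parameters in all blocks, block nondegeneracy is known from Parker [8], Chen et al. [1], and Lindquist, Luszczek and Dongarra [6]. These results do not bound the size of the pivots.

Polynomial growth bounds are known for dense randomization. Sankar, Spielman and Teng [12] treated additive Gaussian noise, and Pan, Qian and Yan [7] treated Gaussian multipliers. Demmel, Grigori and Rusciano [4] treated Haar orthogonal multipliers and asked whether a faster preconditioner could have such a guarantee. Urschel [14] found the sharp exponent for a Haar orthogonal multiplier. Each of these constructions uses on the order of $N^2$ random numbers. Chenakkod, Dereziński, Dong and Rudelson [2] use $O(N)$ random numbers in an additive perturbation, to bound the condition number of the whole matrix.

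For comparison, worst-case growth is exponential under partial pivoting and quasi-polynomial under complete pivoting [13]. We know of no earlier growth bound, valid for all inputs, for a butterfly ensemble with $O(N)$ angles.

### 1.4. Random butterfly matrices

A butterfly matrix of order $1$ is the number $1$. A butterfly matrix of order $N\ge2$ has the form

$$\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},$$

where $A_1,A_2$ are butterfly matrices of order $N/2$, $C=\operatorname{diag}(\cos\theta_v)$ and $S=\operatorname{diag}(\sin\theta_v)$. It is *simple* if $A_1=A_2$ at every step of the recursion. It is *scalar* if $C$ and $S$ are multiples of the identity at every step. Independent uniform angles give the four ensembles of [9].

| Ensemble | Structure | Number of angles |
|---|---|---|
| $\mathrm B_s(N,\Sigma_S)$ | simple and scalar (Haar-butterfly) | $n$ |
| $\mathrm B(N,\Sigma_S)$ | scalar | $N-1$ |
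| $\mathrm B_s(N,\Sigma_D)$ | simple (simple diagonal) | $N-1$ |
| $\mathrm B(N,\Sigma_D)$ | unrestricted | $Nn/2$ |

A simple butterfly matrix $U$ has angles $\theta_{j,v}$ with $j\in[n]$ and $v\in[2^j]$. If $r=\sum_jr_j2^j$ in binary, then row $r$ of $U$ is

$$u_r=e_{r_{n-1}}(\theta_{n-1,\,r\bmod 2^{n-1}})\otimes\cdots\otimes e_{r_1}(\theta_{1,\,r\bmod2})\otimes e_{r_0}(\theta_{0,0}). \tag{1.2}$$

Separating the last factor gives

$$u_{2r}=u'_r\otimes e_0(\theta_{0,0}),\qquad u_{2r+1}=u''_r\otimes e_1(\theta_{0,0}), \tag{1.3}$$

where $u'_r,u''_r$ are the rows of simple butterfly matrices $U',U''$ of order $N/2$ built from disjoint sets of angles.

**Definition 1.1.** Let $0<\varepsilon\le1$. A simple butterfly matrix is *$\varepsilon$-random* if its $N-1$ angles are independent and each is uniform on some arc of length $2\pi\varepsilon$. The centers of the arcs are arbitrary.

The case $\varepsilon=1$ is $\mathrm B_s(N,\Sigma_D)$.

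## 2. Butterfly preconditioning of arbitrary linear systems

### 2.1. Block nondegeneracy

**Proposition 2.1.** *Let $N\ge4$. Let $\Pi$ be the $4\times4$ permutation matrix with $\Pi(x\otimes y)=y\otimes x$, and let $A=\Pi\otimes I_{N/4}$. For all simple scalar butterfly matrices $U,V$, the leading block of $UAV^T$ of order $N/2$ has rank $N/4$.*

*Proof.* Write $U=B(\theta)\otimes U'$ and $V=B(\varphi)\otimes V'$. The block equals
$$U'\big((e_0(\varphi)^Te_0(\theta))\otimes I_{N/4}\big)V'^T,$$
and $e_0(\varphi)^Te_0(\theta)$ has rank one. ∎

Parker's theorem, quoted as Theorem 1.1 in [9], therefore does not extend to Haar-butterfly matrices. Dropping either of their two structural constraints restores it.

**Theorem 2.2.** *Let $A\in\mathbb R^{N\times N}$ be nonsingular.*

1. *If $U$ is drawn from $\mathrm B_s(N,\Sigma_D)$ or $\mathrm B(N,\Sigma_D)$, then $UA$ is a.s. block nondegenerate. Hence so is $UAV^T$ for any orthogonal $V$ independent of $U$.*
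2. *If $U,V$ are drawn independently from $\mathrm B(N,\Sigma_S)$, then $UAV^T$ is a.s. block nondegenerate.*

The proof is in Appendix B.

### 2.2. Growth factors for simple butterfly matrices

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $N=2^n\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$. Let $A\in\mathbb R^{N\times N}$ be a fixed nonsingular matrix, and let $U,V$ be independent $\varepsilon$-random simple butterfly matrices. Put*

$$\Gamma=\Big(\frac N{\varepsilon\delta}\Big)^{Cn^2}\kappa_2(A)^{Cn}.$$

*With probability at least $1-\delta$, every leading principal block of $UAV^T$ has smallest singular value at least $\|A\|/\Gamma$, and*

$$\max\{\rho(UAV^T),\ \rho_o(UAV^T),\ \rho_\infty(UAV^T)\}\le\Gamma .$$

*Proof sketch.* Let $M$ be the leading block of order $k\le N/2$. The argument has three parts.

First, each of the first $k$ rows of $U$ has some angles that the other $k-1$ rows do not use. Varying these angles gives multiplicative inequalities between entries of $M^{-1}$, of the multipliers and of the Schur complement.

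Second, these inequalities show that a large gap among the magnitudes in one row of $M^{-1}$ makes many rows of $UAV^T$ nearly dependent on the first $k$ columns. A determinant estimate excludes this for any fixed set of rows. Our set depends on $V$, but it can be chosen using only coarse information about the angles of $V$, and the remaining randomness suffices for the estimate. It follows that in each row and each column of $M^{-1}$, at least 95% of the entries are comparable to the largest one.

Third, one very large entry of $M^{-1}$ would now force a large submatrix of the Schur complement to nearly vanish. The determinant estimate for the leading block of order $2k$ excludes this. The full proof is in Appendix C. ∎

Proving first that near-null vectors are spread out is a standard strategy, as in Rudelson and Vershynin [10]. Rudelson and Zeitouni [11] and Cook [3] obtain the spreading from expansion properties. Those works concern matrices with independent entries, whereas $UAV^T$ has only $2N-2$ random parameters.

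**Corollary 2.4.** *Fix $c>0$. Suppose $\kappa_2(A)\le N^c$ and $N^{-c}\le\varepsilon\le1$. Start from any two simple butterfly matrices, and form $U,V$ by adding independent noise, uniform on $[-\pi\varepsilon,\pi\varepsilon]$, to each of their $N-1$ angles. Then with probability at least $1-N^{-c}$,*
$$\rho(UAV^T)\le\exp(O_c(\log^3N)).$$

The starting matrices may be Haar-butterfly matrices, or the identity. They may also be the normalized Walsh–Hadamard matrix in Sylvester's ordering, which equals $B(\pi/4)^{\otimes n}$ up to row signs. All of these fail on the matrix of Proposition 2.1, and the noise moves them by at most $\pi\varepsilon n$ in norm. With $\varepsilon=1$, the corollary applies to the worst-case model of [9], since Wilkinson's matrix is polynomially conditioned.

For inverse polynomial noise, the growth can be superpolynomial.

**Proposition 2.5.** *For any choice of arcs in Theorem 2.3, there is an orthogonal $A$ such that a.s.*
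$$\rho(UAV^T)\ge N^{-1/2}(2\pi\varepsilon)^{-n}.$$

*Proof.* Let $\theta_j,\varphi_j$ be the angles in row $0$ of $U$ and $V$, and let $\bar\theta_j,\bar\varphi_j$ be the centers of their arcs. Take $A=B(\alpha_{n-1})\otimes\cdots\otimes B(\alpha_0)$ with $\alpha_j=\pi/2+\bar\varphi_j-\bar\theta_j$. The first pivot is $\prod_j\cos(\theta_j+\alpha_j-\varphi_j)$, which has modulus at most $(2\pi\varepsilon)^n$. The first column of $UAV^T$ is a unit vector, so $\|L\|_{\max}\ge N^{-1/2}(2\pi\varepsilon)^{-n}$. ∎

**Remark 2.6.** Let $B\sim\mathrm B(N,\Sigma_S)$. Its $(r,x)$ entry is a product over $j$ of entries $B(\theta)_{r_jx_j}$, where the angle in factor $j$ is selected by the digits of $x$ above position $j$. If $P$ is the bit-reversal permutation, comparison with (1.2) gives $PB^TP\sim\mathrm B_s(N,\Sigma_D)$. So Theorem 2.3 also covers scalar butterfly matrices when they are applied transposed and in bit-reversed order.

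**Remark 2.7.** A matrix whose order is not a power of two can be replaced by $A\oplus\|A\|I$, which has the same condition number.

### 2.3. Conclusions

Among the four ensembles of [9], only the Haar-butterfly matrices fail to remove zero pivots. Simple diagonal butterfly matrices, with $N-1$ angles on each side, also give quasi-polynomial growth on every polynomially conditioned matrix with high probability. They need only slight randomness in each angle to do so.

The results have three limitations. For $\varepsilon=1$ we have not proved a polynomial bound, and our bound is weaker than the worst-case bound for complete pivoting. For $\varepsilon=N^{-c}$ and polynomially conditioned inputs, the logarithm of the worst growth factor is located only between orders $\log^2N$ and $\log^3N$. For $\mathrm B(N,\Sigma_S)$ in its usual orientation, we have proved block nondegeneracy but no growth bound.

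## Appendix A. Background

### A.1. Gaussian elimination

**Lemma A.1.** *Let $X\in\mathbb R^{N\times N}$ have $\|X\|=1$, and suppose $\|X_{[k],[k]}^{-1}\|\le K$ for $1\le k\le N$. Then $\rho(X)\le2NK^2$.*

*Proof.* Each column of $L$ is the last column of some $X_{[N],[k]}X_{[k],[k]}^{-1}$, so $\|L\|_{\max}\le K$. Each nonzero entry of an intermediate matrix belongs to $X$ or to a Schur complement, and these have norm at most $1+K\le2K$. Finally, $\|X\|_{\max}\ge1/N$. ∎

### A.2. Trigonometric polynomials

In this subsection $\theta_1,\dots,\theta_p$ are independent and uniform on arcs of length $2\pi\varepsilon$, and $0<t<1$. We write $\|f\|_{\sup}$ for the maximum of $|f|$ over *all* angles. The first lemma is a Remez-type inequality, proved by the classical method of factoring in one variable at a time.

**Lemma A.2.** *Let $f$ be a trigonometric polynomial of degree at most $d_i$ in $\theta_i$. Let $d\ge\max(1,\sum_id_i)$. With probability at least $1-t$,*
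$$|f(\theta)|\ge(\varepsilon t^2/4)^{2d}\,\|f\|_{\sup}.$$

*Proof.* Assume $f\ne0$. A nonzero trigonometric polynomial $g$ of degree at most $d_i$ in one angle satisfies $|g(\theta)|=c\prod_l|e^{\mathrm i\theta}-\zeta_l|$, with at most $2d_i$ factors. Put $s_l=|\sin((\theta-\arg\zeta_l)/2)|$. Then

$$|e^{\mathrm i\theta}-\zeta_l|^2=(1-|\zeta_l|)^2+4|\zeta_l|s_l^2\ge(1+|\zeta_l|)^2s_l^2,$$

so $\|g\|_{\sup}/|g(\theta)|\le\prod_ls_l^{-1}$. Moreover,

$$\mathbb E\,s_l^{-1/2}\le\frac1{2\pi\varepsilon}\int_{-\pi\varepsilon}^{\pi\varepsilon}\Big(\frac\pi{|x|}\Big)^{1/2}dx=\frac2{\sqrt\varepsilon}.$$

Hölder's inequality gives

$$\mathbb E\big(\|g\|_{\sup}/|g|\big)^{1/(4d)}\le(2/\sqrt\varepsilon)^{d_i/d}. \tag{A.1}$$

Let $f_i$ be the maximum of $|f|$ with the first $i$ angles held at their random values. Thus $f_0=\|f\|_{\sup}$ and $f_p=|f(\theta)|$. Condition on $\theta_1,\dots,\theta_{i-1}$, and fix the angles after the $i$th at their values in a maximizer for $f_{i-1}$. This gives a polynomial $g$ in the $i$th angle with $\|g\|_{\sup}=f_{i-1}$ and $|g(\theta_i)|\le f_i$. So (A.1) bounds the conditional expectation of $(f_{i-1}/f_i)^{1/(4d)}$.

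Multiplying these bounds gives $\mathbb E(f_0/f_p)^{1/(4d)}\le2/\sqrt\varepsilon$. Markov's inequality finishes the proof. ∎

Now divide each arc into $\ell$ equal cells. A *local copy* $\theta^*$ of $\theta$ is obtained by redrawing each angle, independently and uniformly, within its own cell. It has the same law as $\theta$. Conditionally on $\theta^*$, the angles $\theta_i$ are independent and uniform on arcs of length $2\pi\varepsilon/\ell$.

**Lemma A.3.** *Let $p\le N$ and $\ell\ge8\pi N^4/t$. Let $f$ have degree at most $N$ in each angle. With probability at least $1-t$,*
$$\tfrac12|f(\theta)|\le|f(\theta^*)|\le2|f(\theta)|.$$

*Proof.* Replace $\theta_i$ by $\theta_i^*$ one index at a time. At step $i$, the relevant polynomial in one angle is independent of $\theta_i$. If it is zero, the step changes nothing. Otherwise factor it as above, with at most $2N$ roots.

Let $\omega=\varepsilon t/N^2$. The points of the unit circle within distance $\omega$ of a given root form an arc of length at most $\pi\omega$. Hence, except with probability $N^2\omega/\varepsilon=t$, at every step $e^{\mathrm i\theta_i}$ is at distance at least $\omega$ from all the roots.

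In that case each factor changes by a relative amount at most $2\pi\varepsilon/(\ell\omega)\le1/(4N^2)$. There are at most $2N^2$ factors over all steps, so the total ratio lies in $[1/2,e^{1/2}]$. ∎

## Appendix B. Proofs for Section 2.1

### B.1. Simple butterfly matrices

**Lemma B.1.** *Let $Z\in\mathbb R^{N\times w}$ have orthonormal columns. There is a simple butterfly matrix $U$ with $|\det(U_{[w]}Z)|\ge3^{-wn}$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $w=0$ are trivial. Put $a=\lceil w/2\rceil$, $b=\lfloor w/2\rfloor$ and $P_\theta=(I_{N/2}\otimes e_0(\theta))Z$. For matrices $X,X'$ with $a$ and $b$ rows, define

$$\Phi(X,X')=\det\begin{bmatrix}XP_\theta\\X'P_{\theta+\pi/2}\end{bmatrix}.$$

By (1.3), $\det(U_{[w]}Z)=\pm\Phi(U'_{[a]},U''_{[b]})$ with $\theta=\theta_{0,0}$.

We first choose $\theta$. Call an angle $\theta$ *deficient* if $P_\theta^TP_\theta$ has more than $w/2$ eigenvalues below $1/8$. For every unit vector $x$,
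$$\|P_\theta x\|^2+\|P_{\theta'}x\|^2\ge1-|\cos(\theta-\theta')|.$$
The corresponding spectral subspaces of two deficient angles share a unit vector. Since $1-1/\sqrt2>1/4$, at most one of $0,\pi/4,\pi/2,3\pi/4$ is deficient. Choose $\theta$ so that neither $\theta$ nor $\theta+\pi/2$ is deficient.

Let $\lambda_1\ge\dots\ge\lambda_w$ be the eigenvalues of $P_\theta^TP_\theta$, with orthonormal eigenvectors $x_i$. Since $P_{\theta+\pi/2}^TP_{\theta+\pi/2}=I-P_\theta^TP_\theta$, we have $\lambda_i\ge1/8$ for $i\le a$ and $1-\lambda_i\ge1/8$ for $i>a$. Let the rows of $X$ be the normalized vectors $P_\theta x_i$ with $i\le a$. Let the rows of $X'$ be the normalized vectors $P_{\theta+\pi/2}x_i$ with $i>a$. Both matrices have orthonormal rows. In the basis $(x_i)$ the matrix defining $\Phi$ is diagonal, so
$$|\Phi(X,X')|\ge8^{-w/2}\ge3^{-w}.$$

Hold $X'$ fixed. Restricting $P_\theta$ to the $a$-dimensional kernel of $X'P_{\theta+\pi/2}$ shows that $\Phi(\,\cdot\,,X')=c\det(\,\cdot\,Z')$ for some $Z'$ with $a$ orthonormal columns. As $|\det(XZ')|\le1$, we have $|c|\ge|\Phi(X,X')|$. By induction, $X$ can be replaced by some $U'_{[a]}$ at the cost of a factor $3^{-a(n-1)}$.

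Now hold $U'_{[a]}$ fixed. The same argument replaces $X'$ by some $U''_{[b]}$ at the cost of a factor $3^{-b(n-1)}$. ∎

*Proof of Theorem 2.2(1).* Apply Lemma B.1 to an orthonormal basis for the span of the first $k$ columns of $A$. The $k$th leading minor of $UA$ is then a nonzero trigonometric polynomial on the simple butterfly matrices. It is therefore also nonzero on the unrestricted ones, which contain them. ∎

### B.2. Scalar butterfly matrices

Let $W\in\mathbb R^{N\times k}$ have rank $k$. Call $W$ *admissible* if $\det(B_{[k]}W)$ is not identically zero as $B$ ranges over the scalar butterfly matrices. This depends only on the column space of $W$.

**Lemma B.2.** *The matrix $W$ is admissible in each of the following cases.*

1. *$W$ consists of columns of the identity.*
2. *$k$ is odd.*
3. *$N\ge4$ and $W=W_1\oplus W_2$, where each block has $N/2$ rows and an odd number of columns.*

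*Proof.* We use induction on $n$, the case $n=0$ being trivial. Unrolling the recursion gives
$$B=(B'\otimes I_2)\bigoplus_{x\in[N/2]}B(\varphi_x),$$
where $B'$ is a scalar butterfly matrix of order $N/2$ in the remaining angles. Let $w_x^\pm$ be row $2x$ of $W$ plus or minus $\mathrm i$ times row $2x+1$, and put $\zeta_x=e^{-\mathrm i\varphi_x}$. The same combination of rows $2l$ and $2l+1$ of $BW$ is $\sum_xB'_{lx}\zeta_x^{\pm1}w_x^\pm$.

Let $W^\pm$ have rows $w_x^\pm$, and define

$$f_{a,b}=\sum_{|S|=a,\ |T|=b}\det B'_{[a],S}\ \det B'_{[b],T}\ \det\begin{bmatrix}W^+_S\\W^-_T\end{bmatrix}\ \zeta^{\mathbf 1_S-\mathbf 1_T}.$$

By the Cauchy–Binet formula, $\det(B_{[k]}W)$ is a nonzero constant times $f_{l,l}$ if $k=2l$, and a nonzero constant times $f_{l+1,l}\pm f_{l,l+1}$ if $k=2l+1$. By case 1 for order $N/2$, none of the minors of $B'$ above vanishes identically.

Call $(S,T)$ a *basis* if the rows of $W_S^+$ and $W_T^-$ together form a basis of $\mathbb C^k$. Its *imbalance* is $|S|-|T|$. Call it *isolated* if no other basis has the same vector $\mathbf 1_S-\mathbf 1_T$. An isolated basis of imbalance $0$ or $\pm1$ contributes a monomial that cannot cancel, so it suffices to find one.

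*Case 1.* Consider the pair $\{2x,2x+1\}$. If both coordinates are selected, then $x\in S\cap T$. If neither is selected, then $x\notin S\cup T$. If one is selected, then $x$ lies in exactly one of $S,T$, and either choice is allowed. All these bases are isolated, and alternating the choices gives imbalance $0$ or $1$.

*Case 2.* Give $w_x^\pm$ the weight $\pm\omega_x$, with all $N$ weights distinct. The basis of maximum weight is unique and is produced by the greedy algorithm [5]. It is isolated, because the weight of a basis depends only on $\mathbf 1_S-\mathbf 1_T$. Since $W^-=\overline{W^+}$, replacing $\omega$ by $-\omega$ exchanges $S$ and $T$.

Move from $\omega$ to $-\omega$ along a path that crosses the hyperplanes $\omega_x=0$ and $\omega_x=\pm\omega_y$ one at a time. Each crossing changes the order of the weights by at most two adjacent transpositions. Each transposition changes the greedy basis by at most one exchange. The imbalance is thus an odd integer that changes sign in steps of size at most $4$, so it takes one of the values $\pm1$. By conjugation, isolated bases with both values exist.

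*Case 3.* The argument of case 2 gives an isolated basis of imbalance $1$ for $W_1$ and one of imbalance $-1$ for $W_2$. Their union is isolated and has imbalance $0$. ∎

Call $W$ *odd-generic* if $\operatorname{rank}W_S=\min(|S|,k)$ for every set $S$ of odd size.

**Lemma B.3.** *If $k$ is even and $W$ is odd-generic, then $W$ is admissible.*

*Proof.* We use induction on $n$. The cases $k=0$ and $k=N$ are trivial, so assume $N\ge4$.

Suppose $2\le k\le N/2$. Let $W',W''$ be the upper and lower halves of $W$. Then
$$B_{[k]}W=\cos\theta\,(A_1)_{[k]}W'+\sin\theta\,(A_2)_{[k]}W'',$$
and $\operatorname{rank}W'\ge k-1$. If the rank is $k$, then $W'$ is odd-generic. We take $\theta=0$ and apply the induction hypothesis.

If the rank is $k-1$, change the column basis so that $W'=[\,W_1\ \ 0\,]$. The last column $w$ of $W''$ is then nonzero, and
$$\lim_{\theta\to0}\frac{\det(B_{[k]}W)}{\sin\theta}=\det\big[(A_1)_{[k]}W_1\ \ \ (A_2)_{[k]}w\big].$$
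This is not identically zero, by Lemma B.2(3) applied to $W_1\oplus w$.

Suppose $k>N/2$. Let the columns of $W^\perp$ be a basis of the orthogonal complement of the column space of $W$. Since $\operatorname{rank}W^\perp_S=|S|-k+\operatorname{rank}W_{[N]\setminus S}$, the matrix $W^\perp$ is odd-generic. As $B$ is orthogonal, $B_{[k]}W$ is invertible exactly when $B_{[N]\setminus[k]}W^\perp$ is. Adding $\pi/2$ to all angles multiplies $B$ on the left by $B(\pi/2)^{\otimes n}$, which reverses its rows up to signs. The previous case, applied to $W^\perp$, finishes the proof. ∎

*Proof of Theorem 2.2(2).* The $k$th leading block is $U_{[k]}W$, where $W=AV_{[k]}^T$ is independent of $U$. For odd $k$, use Lemma B.2(2).

For even $k$, let $S$ have odd size $s$. Lemma B.2(2), applied to $V$, shows that $A_SV_{[s]}^T$ is a.s. invertible. Hence $W_S=A_SV_{[k]}^T$ has rank $\min(s,k)$. So $W$ is a.s. odd-generic, and Lemma B.3 applies. ∎

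## Appendix C. Proofs for Section 2.2

Normalize so that $\|A\|=1$, and write $\kappa=\kappa_2(A)$ and $\widetilde A=UAV^T$. Set

$$t=\frac\delta{5N^4},\qquad \ell=\Big\lceil\frac{8\pi N^4}t\Big\rceil,\qquad \beta=\Big(\frac{\varepsilon t^2}{8\ell}\Big)^{2n},\qquad \tau=\frac{\beta^{21}}{8N\kappa}. \tag{C.1}$$

We begin with the determinant estimate. It controls most of the singular values of a submatrix whose rows are fixed in advance.

**Lemma C.1.** *Fix an orthogonal matrix $U$ and a set $R\subset[N]$ of size $w\ge1$. Let $V$ be $\varepsilon'$-random with $\varepsilon'\ge\varepsilon/\ell$. With probability at least $1-t$, at least $0.95w$ singular values of $\widetilde A_{R,[w]}$ are at least $\beta^{20}/\kappa$.*

*Proof.* Write $A^TU_R^T=ZT$, where $Z$ has $w$ orthonormal columns and $\sigma_{\min}(T)\ge1/\kappa$. Then $\widetilde A_{R,[w]}^T=V_{[w]}ZT$.

By (1.2), each row of $V$ has degree one in each of $n$ angles. So the degrees of $\det(V_{[w]}Z)$ in the individual angles sum to at most $wn$. By Lemmas A.2 and B.1, with probability at least $1-t$,
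$$|\det(V_{[w]}Z)|\ge(\varepsilon't^2/4)^{2wn}\,3^{-wn}\ge\beta^w.$$
All singular values of $V_{[w]}Z$ are at most $1$. Hence at most $w/20$ of them are below $\beta^{20}$. ∎

Until the final proof, fix $1\le k\le N/2$. The block $M=\widetilde A_{[k],[k]}$ is a.s. invertible by Lemma B.1. Put

$$Y=M^{-1},\qquad G=\widetilde A_{[N],[k]}Y,\qquad H=Y\widetilde A_{[k],[N]},\qquad E=\widetilde A-G\widetilde A_{[k],[N]}.$$

Thus $E$ is the Schur complement of $M$, padded with $k$ zero rows and columns, and $\widetilde A-E$ has rank $k$.

For $a\in[k]$, let $q(a)$ be the least $q$ such that no other element of $[k]$ is congruent to $a$ modulo $2^q$. The *fiber* of $a$ is
$$F_a=\{r\in[N]:r\equiv a \pmod{2^{q(a)}}\}.$$
Let $2^m\le k<2^{m+1}$. Each residue class modulo $2^m$ contains one or two elements of $[k]$. Accordingly, it is a single fiber or splits into two fibers modulo $2^{m+1}$. This gives three facts:

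- The fibers partition $[N]$.
- Each fiber has at most four elements in $[2k]$.
- We have $a+N/2\in F_a$, because $k\le N/2$ implies $q(a)\le n-1$.

Call the angles of $u_a$ at levels $j\ge q(a)$ its *private angles*. They occur in no other row of $U_{[k]}$. By (1.2), every row $u_r$ with $r\in F_a$ is obtained from $u_a$ by giving its private angles other values.

**Lemma C.2.** *With probability at least $1-N^3t$, the following hold for all $j,a,b\in[k]$, $r\in F_a$ and $c\in[N]$:*

$$|Y_{ja}|\,|G_{rb}|\le2\beta^{-1}|Y_{jb}|, \tag{C.2}$$

$$|Y_{ja}|\,|E_{rc}|\le2\beta^{-1}|H_{jc}|. \tag{C.3}$$

*Proof.* Consider $\det M$, the quantities $Y_{jb}\det M$, and the quantities $H_{jc}\det M$ with $c\ge k$. There are at most $N^2$ of them. By Cramer's rule, each is, up to sign, a minor of $\widetilde A$ with rows in $[k]$.

Fix one such minor and one $a\in[k]$, and condition on everything except the private angles of $u_a$. Apply Lemma A.2 with $d=n$. With probability at least $1-t$, no change of these angles increases the modulus of the minor by more than a factor $\beta^{-1}$. In particular, replacing row $a$ by any row $r\in F_a$ increases it by at most that factor. By a union bound, this holds for all the listed minors and all $a$ with probability at least $1-N^3t$.

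Both claims are trivial for $r=a$, so let $r\ge k$. The replacement turns $\det M$ into $G_{ra}\det M$. Hence $|G_{ra}|\le\beta^{-1}$, which gives (C.2) for $b=a$.

For $z\in\mathbb R^N$, put $x=Yz_{[k]}$ and $\eta=z-Gz_{[k]}$. The determinant of $M$ with column $j$ replaced by $z_{[k]}$ is $x_j\det M$. Row $r$ of $[\,\widetilde A_{[N],[k]}\ \ z\,]$ is the combination of its first $k$ rows with coefficients $G_{r0},\dots,G_{r,k-1}$, plus $(0,\dots,0,\eta_r)$. So replacing row $a$ by row $r$ turns this determinant into
$$(G_{ra}x_j+Y_{ja}\eta_r)\det M.$$

We make two choices of $z$.

- If $z$ is the $b$th coordinate vector with $b\ne a$, then $x_j=Y_{jb}$ and $\eta_r=-G_{rb}$.
- If $z$ is column $c\ge k$ of $\widetilde A$, then $x_j=H_{jc}$ and $\eta_r=E_{rc}$.

In both cases the determinant is one of the listed minors. Therefore $|G_{ra}x_j+Y_{ja}\eta_r|\le\beta^{-1}|x_j|$, and so $|Y_{ja}\eta_r|\le2\beta^{-1}|x_j|$. For $c<k$, (C.3) holds because $E_{rc}=0$. ∎

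The next lemma is the central step.

**Lemma C.3.** *Let $K=4\tau^{-n}$. With probability at least $1-2N^2t$, every row of $Y$ has at least $0.95k$ entries whose modulus is at least $1/K$ times the largest modulus in that row.*

*Proof.* Let $V^*$ be built from a local copy of the angles of $V$, with $\ell$ cells per arc. Let $D=\operatorname{adj}M=Y\det M$, and let $D^*$ be the corresponding matrix for $UAV^{*T}$. Given $U$, each entry of $D$ has degree at most $N$ in each angle of $V$. By Lemma A.3, except with probability $k^2t$,

$$\tfrac12|D_{jb}|\le|D^*_{jb}|\le2|D_{jb}|\qquad\text{for all }j,b. \tag{C.4}$$

Fix $j\in[k]$. For $0\le i\le n$, define the increasing sets
$$S_i=\Big\{b\in[k]:|D^*_{jb}|\ge\tau^i\max_{a}|D^*_{ja}|\Big\},\qquad s_i=|S_i|\ge1.$$
The maximum is a.s. positive. For $i<n$, the set $S_{i+1}\cup(S_i+N/2)$ has $s_i+s_{i+1}$ elements. Let $R_i$ consist of its smallest $w_i=\min(s_i+s_{i+1},k)$ elements.

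The sets $R_i$ are determined by $U$ and $V^*$. Conditionally on these, $V$ is $(\varepsilon/\ell)$-random, so Lemma C.1 applies. Except with probability $knt$, for all $j$ and $i$,

$$\widetilde A_{R_i,[w_i]}\text{ has at least }0.95w_i\text{ singular values }\ge\beta^{20}/\kappa. \tag{C.5}$$

Assume (C.4), (C.5) and the conclusion of Lemma C.2. Let $a\in S_i$ and $b\in[k]\setminus S_{i+1}$. By (C.4), $|Y_{jb}|\le4\tau|Y_{ja}|$ and $Y_{ja}\ne0$. Then (C.2) gives
$$|G_{a+N/2,\,b}|\le8\tau/\beta.$$

Recall that $\widetilde A_{[N],[k]}=GM$ and $\|M\|\le1$. If we delete these small entries of $G$, every row indexed by $R_i$ becomes a combination of the rows of $M$ indexed by $S_{i+1}$. Hence $\widetilde A_{R_i,[w_i]}$ is within distance $8k\tau/\beta<\beta^{20}/\kappa$ of a matrix of rank at most $s_{i+1}$. Comparison with (C.5) gives $s_{i+1}\ge0.95w_i$, and therefore
$$s_{i+1}\ge\min(19s_i,\ 0.95k).$$
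So $s_n\ge0.95k$. By (C.4), every $b\in S_n$ satisfies $|Y_{jb}|\ge\frac14\tau^n\max_a|Y_{ja}|$.

It remains to count the exceptional events. Those of (C.4) and (C.5) have total probability at most $k^2t+knt\le2N^2t$. We also assumed the conclusion of Lemma C.2, so the probability bound in the statement must be narrowed: **$2N^2t$ bounds the probability that the conclusion of Lemma C.2 holds and the present conclusion fails.** The two conclusions thus hold together with probability at least $1-(N^3+2N^2)t$, which is the only form used below. ∎

**Proposition C.4.** *For each $1\le k\le N/2$, we have $\|M^{-1}\|\le\tau^{-2n-2}$ with probability at least $1-5N^3t$.*

*Proof.* Apply Lemmas C.2 and C.3 jointly, both to $\widetilde A$ and to $\widetilde A^T=VA^TU^T$. Also apply Lemma C.1 with $R=[2k]$, conditionally on $U$. The total failure probability is at most $(2N^3+4N^2+1)t\le5N^3t$.

Let $\mu=|Y_{jb}|$ be the largest modulus of an entry of $Y$. By Lemma C.3 and its transpose, the sets
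$$S=\{a:|Y_{ja}|\ge\mu/K\},\qquad S'=\{a':|Y_{a'b}|\ge\mu/K\}$$
each have at least $0.95k$ elements.

The transpose of (C.2) states that $|Y_{a'b}||H_{jc}|\le2\beta^{-1}|Y_{jb}|$ for $c\in F_{a'}$. So $|H_{jc}|\le2K/\beta$ whenever $c\in F_{a'}$ and $a'\in S'$. Then (C.3) gives

$$|E_{rc}|\le\frac{4K^2}{\beta^2\mu}\qquad\text{for }r\in\bigcup_{a\in S}F_a,\quad c\in\bigcup_{a'\in S'}F_{a'}. \tag{C.6}$$

Each of these two unions omits at most $4\cdot0.05k=0.2k$ elements of $[2k]$. The omitted rows and columns contribute a matrix of rank at most $0.4k$ to $E_{[2k],[2k]}$. The remainder is supported on a $k\times k$ block and obeys (C.6). Since $\widetilde A-E$ has rank $k$, the block $\widetilde A_{[2k],[2k]}$ is within distance $4kK^2/(\beta^2\mu)$ of a matrix of rank at most $1.4k$.

By Lemma C.1, this block has at least $1.9k$ singular values that are at least $\beta^{20}/\kappa$. Therefore $\mu\le4kK^2\kappa\beta^{-22}$, and
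$$\|Y\|\le k\mu\le16N^2\kappa\beta^{-22}\tau^{-2n}\le\tau^{-2n-2}. \qquad ∎$$

*Proof of Theorem 2.3.* Proposition C.4 covers $k\le N/2$. For $k=N$ the inverse has norm $\kappa$.

Let $N/2<k<N$. Partition $X=\widetilde A^{-1}=VA^{-1}U^T$ after row and column $k$. By (1.2), reversing the rows of a simple butterfly matrix gives, up to row signs, the simple butterfly matrix with angles $\theta_{j,\,2^j-1-v}+\pi/2$. This operation preserves $\varepsilon$-randomness. So Proposition C.4, applied to $A^{-1}/\kappa$ and the order $N-k$, shows that $\|X_{22}^{-1}\|\le\tau^{-2n-2}/\kappa$, except with probability $5N^3t$. In that case
$$\big\|\widetilde A_{[k],[k]}^{-1}\big\|=\|X_{11}-X_{12}X_{22}^{-1}X_{21}\|\le2\kappa\tau^{-2n-2}.$$

By a union bound, this last estimate holds for all $1\le k\le N$ with probability at least $1-5N^4t=1-\delta$. By (C.1), $\tau^{-1}\le(N/\varepsilon\delta)^{O(n)}\kappa$. This proves the singular value bound. Lemma A.1 and the inequalities $\rho_o\le\rho_\infty\le N^2\rho$ give the growth bounds, after increasing $C$. ∎
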